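# Exact Support Selection by Homotopy ReLU Networks up to the Optimal Sparsity $d^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the homotopy thresholding network which computes positive sparse codes in sparse scattering classifiers. It is known to converge exponentially, without ever activating a wrong atom, if the sparsity $s$ and the mutual coherence satisfy $s\widetilde\mu<1/2$. For a redundant dictionary in dimension $d$, this restricts $s$ to $O(\sqrt d)$. We prove a more general theorem which treats positive and negative correlations separately. We then construct dictionaries with up to $d^{4/3-\varepsilon}$ atoms where it applies to every positive code of sparsity $c\,d^{2/3}$, with noise. A converse shows that this order is optimal, for any auxiliary matrix in the network. Without an auxiliary matrix, we determine the optimal exponent for every polynomial dictionary size.

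## 1 Introduction

Unrolled sparse coding algorithms are deep networks whose layers have a precise mathematical meaning. Zarka, Thiry, Angles and Mallat (2020) classify images with such a network. It applies one ReLU layer for each threshold of a geometric sequence. Their Theorem 3.1 gives two guarantees for all positive codes with $s\widetilde\mu<1/2$. The error decays exponentially with depth, and every active unit, in every layer, belongs to the support of the code. The second guarantee is what allows active units to be read as detected features. The authors point out that their hypothesis is very restrictive. This paper determines the sparsity up to which the two guarantees can hold together.

Their proof follows Jiao et al. (2017). Related results for learned networks (Chen et al., 2018; 2021; Liu et al., 2019) also assume that $s\widetilde\mu$ is bounded, and hence that $s=O(\sqrt d)$. Restricted isometry and restricted eigenvalue conditions give exponential convergence at nearly linear sparsity (Xiao & Zhang, 2013; Wang et al., 2014; Yang et al., 2014), but they allow wrong atoms. Exact support recovery by the $\ell^1$ minimizer reaches such sparsities for a fixed code and a random dictionary (Wainwright, 2009), which is not a guarantee for all codes at once. For positive codes, Bruckstein et al. (2008) study uniqueness. Slawski & Hein (2013) and Itoh et al. (2015) give sign-sensitive conditions for the $\ell^1$ minimizer to select a given support. To our knowledge, no earlier result gives both guarantees, uniformly over positive codes in a redundant dictionary, beyond the order $\sqrt d$.

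We prove three results.

- A convergence theorem which bounds the positive correlations one by one, but only bounds the negative correlations in operator norm. It contains the theorem of Zarka et al., with the same constants.
- The existence of dictionaries where this theorem applies up to $s=c\,d^{2/3}$. The network is unchanged, and the Euclidean error bound is the one implied by the original theorem.
- Matching converses. No auxiliary matrix improves on the order $d^{2/3}$, and the original sup-norm error bound cannot hold beyond the order $\sqrt d$.

Section 2 reviews the network. Section 3 gives the convergence theorem and the construction. Section 4 shows that they are optimal. All proofs are in the appendix.

## 2 Homotopy Sparse Coding

Let $D$ be a dictionary and $W$ an auxiliary matrix, both of size $d\times p$, whose columns satisfy $W_m^tD_m=1$. The input is $\beta=D\alpha^0+w$, where $\alpha^0\ge0$ is sparse and $w$ is an arbitrary error. Inequalities between vectors are coordinatewise, and $\rho(a)=\max(a,0)$. The generalized Iterative Soft Thresholding Continuation (ISTC) network starts from $\alpha_0=0$ and computes

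$$\alpha_n=\rho\big(\alpha_{n-1}+W^t(\beta-D\alpha_{n-1})-\lambda_n\big),\qquad \lambda_n=\lambda_{\max}\gamma^{-n}. \tag{1}$$

Throughout, $\gamma>1$, $\lambda_{\max}>0$ and $\lambda_{\max}\ge\|W^t\beta\|_\infty$.

Let $G=W^tD$ and $\widetilde\mu=\max_{m\ne i}|G_{mi}|$. Suppose that $\alpha^0$ has $s$ non-zero coefficients and that $2\gamma s\widetilde\mu<1$. Zarka et al. (2020) prove that

$$\operatorname{supp}\alpha_n\subset\operatorname{supp}\alpha^0\quad\text{and}\quad\|\alpha_n-\alpha^0\|_\infty\le2\lambda_n\qquad\text{if }\ \lambda_n\ge\frac{\|W^tw\|_\infty}{1-2\gamma s\widetilde\mu}. \tag{2}$$

In particular, $\|\alpha_n-\alpha^0\|_2\le2\sqrt s\,\lambda_n$.

Any square matrix $A$ of rank at most $d$ satisfies

$$(\operatorname{tr}A)^2\le d\,\|A\|_F^2, \tag{3}$$

because $|\operatorname{tr}A|$ is at most the sum of its singular values. If $p\ge2d$, applying (3) to $G$ gives $\widetilde\mu^2\ge1/(2d)$. The hypothesis of (2) therefore forces $s<\sqrt{d/2}$, however $W$ is optimized.

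## 3 Convergence Beyond Mutual Coherence

### 3.1 Positive and negative correlations

Write

$$G=I+P-N,$$

where $P\ge0$ and $N\ge0$ are the entrywise positive and negative parts of $G-I$. Both have a zero diagonal. If the iterates approach $\alpha^0$ from below, only $P$ can activate a wrong atom, while $N$ can only delay the growth of correct coefficients. We thus measure them differently:

$$\mu_+=\max_{m,i}P_{mi},\qquad \nu_r(s)=\max_{|S|\le s}\|N_{SS}\|_{r\to r}.$$

Here $N_{SS}$ is the principal submatrix indexed by $S$, and $\|\cdot\|_{r\to r}$ is the operator norm on $\ell^r$.

**Theorem 3.1.** *Let $\beta=D\alpha^0+w$, where $\alpha^0\ge0$ has $s\ge1$ non-zero coefficients. Let $1\le r\le\infty$, and suppose that*

$$\gamma s\mu_+\le a,\qquad\gamma\nu_r(s)\le b,\qquad a+b<1. \tag{4}$$

*For every $n\ge0$ such that*

$$\lambda_n\ge\lambda_*=\frac{1+a-b}{1-a-b}\,\|W^tw\|_\infty,$$

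*the iterate (1) satisfies $0\le\alpha_n\le\alpha^0$. Its support is therefore contained in that of $\alpha^0$. Moreover,*

$$\|\alpha_n-\alpha^0\|_r\le\frac{2\,s^{1/r}}{1+a-b}\,\lambda_{\max}\gamma^{-n}. \tag{5}$$

The proof is in Appendix A.1. It refines the induction of Jiao et al. (2017) and Zarka et al. (2020) by keeping track of the sign of the error.

An admissible $\gamma>1$ exists as soon as $s\mu_++\nu_r(s)<1$. We always have $\mu_+\le\widetilde\mu$ and $\nu_\infty(s)\le(s-1)\widetilde\mu$. Choosing $r=\infty$ and $a=b=\gamma s\widetilde\mu$ gives exactly (2).

### 3.2 Dictionaries with small positive correlations

For $r=2$, condition (4) is not subject to the square-root limit.

**Theorem 3.2.** *Let $\gamma>1$ and $0<\varepsilon\le1/6$. There exist $c>0$ and $d_0$ with the following property. For all $d\ge d_0$ and $p\le d^{3/2-2\varepsilon}$, there is a dictionary $D$ of $p$ unit vectors in $\mathbb R^d$ which satisfies (4) with $W=D$, $r=2$ and $a=b=1/4$, for all*

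$$s\le c\,\min\big(d^{2/3},\ d^{2-\varepsilon}/p\big). \tag{6}$$

*Consequently, for every positive code $\alpha^0$ of such a sparsity $s$ and every error $w$,*

$$0\le\alpha_n\le\alpha^0\quad\text{and}\quad\|\alpha_n-\alpha^0\|_2\le2\sqrt s\,\lambda_{\max}\gamma^{-n}\qquad\text{if }\ \lambda_n\ge2\|D^tw\|_\infty.$$

For $2d\le p\le d^{4/3-\varepsilon}$, the range (6) is $s\le c\,d^{2/3}$. At the top of this range, $s\widetilde\mu$ grows at least like $d^{1/6}$, for every choice of $W$.

The proof is in Appendix A.2. It has two stages.

**An algebraic code.** There exist about $d^{4/3}$ unit vectors in $\mathbb R^d$ whose inner products are bounded above by $O(d^{-2/3})$ (Sidel'nikov, 1971; see Balla, 2023). We use a family defined by quadratic forms over finite fields. It is a variant of the classical ovoid code (Calderbank & Kantor, 1986), mapped to the sphere by the usual simplex embedding. It controls $\mu_+$, but it does not satisfy (4), because it contains small sets of atoms which sum to zero.

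**Random selection.** We prove that a random subset of these atoms has a small $\nu_2(s)$, for $s$ up to a constant multiple of $1/\mu_+$. This must hold on all supports simultaneously. The argument combines Maurey's sampling method (Pisier, 1981) with a counting idea in the style of Kleitman & Winston (1982).

## 4 Optimal Sparsity

We now show that the conclusions themselves fail at larger sparsities, even without noise.

**Definition 4.1.** Fix $\gamma>1$ and an integer $1\le s\le p$. A pair $(W,D)$ is *$s$-selective* if all iterates (1) are supported in $\operatorname{supp}\alpha^0$, for every $\alpha^0\ge0$ with at most $s$ non-zero coefficients, for $\beta=D\alpha^0$, and for every admissible $\lambda_{\max}$. It is *$(s,r,K)$-convergent* if these iterates also satisfy

$$\|\alpha_n-\alpha^0\|_r\le K\,|\operatorname{supp}\alpha^0|^{1/r}\,\lambda_n\qquad\text{for all }n\ge0.$$

Without noise, (2) states $(s,\infty,2)$-convergence, which implies $(s,2,2)$-convergence. Theorem 3.2 gives $(s,2,2)$-convergence.

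### 4.1 Arbitrary auxiliary matrices

**Theorem 4.1.** *For $\gamma>1$ and $K\ge1$ there is a constant $C$ with the following property. Let $d\ge2$, $p\ge Cd\log d$ and $2\le r\le\infty$. If $(W,D)$ is $(s,r,K)$-convergent, then*

$$s\le C\,d^{1/(2-1/r)}.$$

The proof is in Appendix A.3. For $r=2$ the bound is $Cd^{2/3}$, so no auxiliary matrix improves the exponent $2/3$. For $r=\infty$ it is $C\sqrt d$. Giving up the sup-norm bound of (2) is thus necessary in order to pass the square-root limit.

### 4.2 Networks without an auxiliary matrix

When $W=D$, support selection alone limits the sparsity.

**Theorem 4.2.** *Let $\tau=1/(\gamma-1)$. There is a constant $C$, depending only on $\gamma$, such that if $p\ge Cd$ and $(D,D)$ is $s$-selective, then*

$$s\le6\tau\,d^{2/3}\qquad\text{and}\qquad s\le\max\Big(\tau\sqrt{2d},\ 98\,\tau(1+\tau)\,\frac{d^2}{p}\Big).$$

The proof is in Appendix A.4. The closest earlier result is due to Balla (2023): at most $(2+o(1))d$ unit vectors in $\mathbb R^d$ can have all their inner products bounded above by $o(d^{-2/3})$. Selectivity only bounds sums of positive correlations, so we need a version which tolerates some large ones. The second inequality similarly adapts the cubic linear programming bound for spherical codes (Delsarte et al., 1977; Levenshtein, 1979).

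**Corollary 4.1.** *Fix $\gamma>1$ and $0<\varepsilon\le1/6$, and let $d\to\infty$.*

1. *If $Cd\log d\le p\le d^{4/3-\varepsilon}$, the largest $s$ for which an $(s,2,2)$-convergent pair exists is $\Theta(d^{2/3})$. Among pairs with $W=D$, the same holds for $Cd\le p\le d^{4/3-\varepsilon}$.*
2. *If $W=D$ and $p=\lfloor d^\omega\rfloor$ for a fixed $\omega>1$, this largest $s$ is $d^{e(\omega)+o(1)}$, with $e(\omega)$ given in Table 1.*

*Table 1: Sparsity exponents for $p=\lfloor d^\omega\rfloor$ atoms and $W=D$.*

| | $1<\omega\le4/3$ | $4/3\le\omega\le3/2$ | $\omega\ge3/2$ |
|---|---|---|---|
| Under $s\widetilde\mu<1/2$ | $1/2$ | $1/2$ | $1/2$ |
| Optimal exponent $e(\omega)$, reached by Theorem 3.1 | $2/3$ | $2-\omega$ | $1/2$ |

The exponent $2/3$ also appears in the explicit restricted isometries of Kümmerle & Mixon (2026). That is a different problem, in which random matrices do better. Here the limit applies to all dictionaries.

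## 5 Conclusion

Positivity allows a homotopy ReLU network to converge exponentially and select only correct atoms far beyond the mutual coherence regime. For $Cd\log d\le p\le d^{4/3-\varepsilon}$, the optimal sparsity has order $d^{2/3}$, and it is reached without an auxiliary matrix.

These are worst-case results for geometric thresholds with a fixed ratio. The dictionaries are obtained by random selection, and we do not claim that dictionaries learned on images satisfy (4). Whether an auxiliary matrix can improve Table 1 for $\omega>4/3$ remains open.

## A Appendix

Unmarked norms are Euclidean norms for vectors and spectral norms for matrices. The indicator vector of a set $S$ is $1_S$. By the Perron–Frobenius theorem, the norm of a symmetric matrix with nonnegative entries is an eigenvalue, with a nonnegative eigenvector.

### A.1 Proof of Theorem 3.1

Let $S=\operatorname{supp}\alpha^0$, $\Delta=\|W^tw\|_\infty$ and $K=2/(1+a-b)$. Every $\lambda\ge\lambda_*$ satisfies

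$$\lambda-\Delta\ge aK\lambda\qquad\text{and}\qquad\lambda+\Delta\le(1-b)K\lambda. \tag{7}$$

We prove by induction that $0\le\alpha_n\le\alpha^0$ and $\|\alpha^0-\alpha_n\|_r\le Ks^{1/r}\lambda_n$, as long as $\lambda_n\ge\lambda_*$.

For $n=0$, we have

$$\alpha^0=W^t\beta-W^tw-P\alpha^0+N\alpha^0\le\lambda_0+\Delta+N\alpha^0.$$

Take $\ell^r$ norms on $S$, and use $\nu_r(s)\le b$ and (7). This gives $(1-b)\|\alpha^0\|_r\le(1-b)Ks^{1/r}\lambda_0$, as required.

Suppose that the property holds for $n-1$ and that $\lambda_n\ge\lambda_*$. The error $e=\alpha^0-\alpha_{n-1}$ is nonnegative, supported in $S$, and satisfies $\|e\|_r\le\gamma Ks^{1/r}\lambda_n$. By (1),

$$\alpha_n=\rho(z)\qquad\text{with}\qquad z=\alpha^0+Pe-Ne+W^tw-\lambda_n.$$

Hölder's inequality gives $Pe\le\mu_+s^{1-1/r}\|e\|_r\le aK\lambda_n$ at every coordinate. Since $Ne\ge0$, the first inequality of (7) implies $z\le\alpha^0$. Hence $0\le\alpha_n\le\alpha^0$.

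Since $\rho(z)\ge z$ and $Pe\ge0$, we also have $0\le\alpha^0-\alpha_n\le Ne+\Delta+\lambda_n$. Taking norms on $S$ and using (7) gives

$$\|\alpha^0-\alpha_n\|_r\le bKs^{1/r}\lambda_n+(1-b)Ks^{1/r}\lambda_n=Ks^{1/r}\lambda_n.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.2

**Lemma A.1.** *Let $2\le k\le q$ be powers of two, and let $\sigma=q(k-1)$. There are $q^3k$ unit vectors in dimension $q^2k$ whose Gram matrix $I+P-N$ satisfies*

$$\max_{m,i}P_{mi}\le\frac1\sigma,\qquad\max_{m,i}N_{mi}\le\frac1{k-1},\qquad\|N_{VV}\|\le2\ \text{ whenever }|V|\le\sigma.$$

*Proof.* For $x,\xi\in\mathbb F_{q^2}$, let $Q(\xi)=\xi^{q+1}$ and $B(x,\xi)=x\xi^q+x^q\xi$. Both take values in $\mathbb F_q$. The field norm $Q$ takes the value $0$ once and every other value $q+1$ times. For $x\neq0$, $B(x,\cdot)$ is a non-zero $\mathbb F_q$-linear form.

Let $\pi$ be an additive homomorphism from $\mathbb F_q$ onto a group $\Gamma$ of size $k$. For $m=(a,x,z)\in\mathbb F_q\times\mathbb F_{q^2}\times\Gamma$, define

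$$f_m(\xi)=\pi\big(aQ(\xi)+B(x,\xi)\big)+z,\qquad D_m(\xi,y)=\frac{k\,\mathbf 1[f_m(\xi)=y]-1}{q\sqrt{k(k-1)}},$$

where $(\xi,y)\in\mathbb F_{q^2}\times\Gamma$. Let $Z(m)$ be the number of zeros of $f_m$. Since $f_m-f_{m'}=f_{m-m'}$, summing over $y$ and then $\xi$ gives

$$D_m^tD_{m'}=\frac{k\,Z(m-m')-q^2}{q^2(k-1)}.$$

In particular $\|D_m\|=1$. If $m-m'=(a,x,z)\ne0$, there are three cases.

- If $a=0$ and $x=0$, then $Z=0$ and the inner product is $-1/(k-1)$.
- If $a=0$ and $x\ne0$, then $Z=q^2/k$ and the inner product is $0$.
- If $a\ne0$, then $aQ(\xi)+B(x,\xi)=aQ(\xi+x/a)-Q(x)/a$. The zeros are thus the $\xi$ for which $aQ(\xi+x/a)$ lies in a given coset of $\ker\pi$. This coset has $q/k$ elements. Hence $Z=(q+1)q/k$ if it does not contain $0$, and $Z=(q+1)q/k-q$ if it does. The inner product is respectively $1/\sigma$ or $-1/q$.

This proves the two entrywise bounds. Now let $v\ge0$ be a unit vector supported in $V$, with $|V|\le\sigma$. A Gram matrix is positive semidefinite, so

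$$v^tNv\le1+v^tPv\le1+\|v\|_1^2/\sigma\le2.$$

The Perron–Frobenius theorem gives $\|N_{VV}\|\le2$. $\blacksquare$

The next lemma reduces the constant $2$ to an arbitrarily small one.

**Lemma A.2.** *For $\eta,\theta\in(0,1)$ there exist $c_1\in(0,\theta)$ and $M_0$ with the following property. Let $N$ be a symmetric matrix of size $M\ge M_0$, with a zero diagonal and entries in $[0,M^{-\eta}]$. Suppose that $\|N_{VV}\|\le2$ whenever $|V|\le\sigma$, where $1\le\sigma\le M$. Then there is a set $X$ of at least $M^{1-\eta}/2$ indices such that*

$$\|N_{SS}\|\le\theta\qquad\text{for all }S\subset X\text{ with }|S|\le c_1\sigma.$$

*Proof.* Set

$$\delta=\frac\eta{16},\qquad\zeta=\Big(\frac\delta2\Big)^{3/2},\qquad c_1=\frac{(\zeta\theta)^2}{32},\qquad\theta_n=\theta\Big(\frac n{c_1\sigma}\Big)^\delta.$$

For $1\le n\le c_1\sigma$, we have $\theta M^{-\delta}\le\theta_n\le\theta$. Call a set $S$ of size $1\le n\le c_1\sigma$ *heavy* if $\|N_{SS}\|>\theta_n$. It suffices to find a large $X$ which contains no inclusion-minimal heavy set. Throughout, $M$ is large in terms of $\eta$ and $\theta$.

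**Step 1: a minimal heavy set has a spread eigenvector.** Let $S$ be a minimal heavy set of size $n$, and let $\kappa=\|N_{SS}\|$. Since $\theta_n<\kappa\le nM^{-\eta}$, we have $n\ge\theta M^{\eta-\delta}\ge1/\delta$.

Let $x\ge0$ be a unit eigenvector of $N_{SS}$ for $\kappa$. Setting its coordinate $m\in S$ to zero changes $x^tNx$ from $\kappa$ to $\kappa(1-2x_m^2)$. The set $S\setminus\{m\}$ is not heavy, so

$$\kappa(1-2x_m^2)\le\theta_{n-1}=\theta_n(1-1/n)^\delta\le\kappa(1-\delta/n).$$

Thus $x_m^2\ge\delta/(2n)$ for all $m\in S$, and $\sqrt{\delta n/2}\le\|x\|_1\le\sqrt n$. The probability vector $v=x/\|x\|_1$ therefore satisfies

$$v_m\ge\frac{\sqrt{\delta/2}}n\quad(m\in S),\qquad\|v\|^2\le\frac2{\delta n}.$$

**Step 2: a short sample locates half of $S$.** Draw $\ell=\lceil\delta n\rceil\le2\delta n$ independent indices with law $v$. Let $y$ be the vector of their multiplicities. Then

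$$\mathbb E\|y\|^2\le\ell+\ell^2\|v\|^2\le10\delta n\le n,$$

so $\|y\|^2\le2n$ with probability at least $1/2$.

For $m\in S$, the variable $(Ny)_m$ is a sum of independent terms in $[0,M^{-\eta}]$. Its mean is $E_m=\ell\kappa v_m\ge2\zeta\theta_n$, and its variance is at most $M^{-\eta}E_m$. Chebyshev's inequality gives

$$\mathbb P\big((Ny)_m<\zeta\theta_n\big)\le\frac{4M^{-\eta}}{E_m}\le\frac{2M^{\delta-\eta}}{\zeta\theta}\le\frac18.$$

Define

$$U(n,y)=\{1\le m\le M:\ (Ny)_m\ge\zeta\theta_n\}.$$

By Markov's inequality, $|S\cap U(n,y)|\ge n/2$ with probability at least $3/4$.

Call a pair $(n,y)$ *admissible* if $1/\delta\le n\le c_1\sigma$, and $y$ is a nonnegative integer vector with $\|y\|_1=\lceil\delta n\rceil$ and $\|y\|^2\le2n$. We have shown that every minimal heavy set of size $n$ has at least $n/2$ elements in $U(n,y)$, for some admissible pair. For each $n$, there are at most $M^{2\delta n}$ admissible pairs.

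**Step 3: the sets $U(n,y)$ are small.** Let $(n,y)$ be admissible, and let $V\subset U(n,y)$ with $|V|\le\sigma/2$. The set $V\cup\operatorname{supp}y$ has at most $\sigma$ elements, so

$$|V|\,\zeta^2\theta_n^2\le\sum_{m\in V}(Ny)_m^2\le4\|y\|^2\le8n. \tag{8}$$

Moreover $n/\theta_n^2=\theta^{-2}n^{1-2\delta}(c_1\sigma)^{2\delta}\le c_1\sigma/\theta^2$. Hence (8) implies $|V|\le\sigma/4$. Since $\sigma\ge1/c_1>32$, the set $U(n,y)$ has no subset of size $\lfloor\sigma/2\rfloor$. We may thus take $V=U(n,y)$ in (8), which gives

$$|U(n,y)|\le C_1M^{2\delta}n,\qquad C_1=8/(\zeta\theta)^2.$$

**Step 4: random selection.** Put each index in $X$ independently with probability $M^{-\eta}$. For an admissible pair, write $U=U(n,y)$ and $j=\lceil n/2\rceil$. Then

$$\mathbb P\big(|X\cap U|\ge j\big)\le\Big(\frac{e\,|U|\,M^{-\eta}}j\Big)^j\le\big(2eC_1M^{2\delta-\eta}\big)^{n/2}.$$

By Step 2, the probability that $X$ contains a minimal heavy set is at most

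$$\sum_{n\ge1}\big(2eC_1M^{6\delta-\eta}\big)^{n/2}.$$

This tends to zero because $6\delta<\eta$. By Chebyshev's inequality, $|X|\ge M^{1-\eta}/2$ with probability tending to one. $\blacksquare$

**Proof of the theorem.** Let $\Sigma=\min(d^{2/3},d^{2-\varepsilon}/p)$. The hypotheses imply $\Sigma\ge d^{1/2+\varepsilon}$. For large $d$, choose powers of two $q$ and $k$ such that

$$d/\Sigma\le q<2d/\Sigma,\qquad d/2<q^2k\le d.$$

Since $q\ge d^{1/3}$, we have $k\le q$. With $M=q^3k$ and $\sigma=q(k-1)$, we also have

$$k\ge d^{2\varepsilon}/8,\qquad\sigma\ge qk/2\ge\Sigma/8,\qquad p\,d^\varepsilon/2\le M\le d^{3/2}.$$

Let $\eta=\varepsilon/2$, so that $M^\eta\le d^{3\varepsilon/4}$. For large $d$, it follows that $k-1\ge M^\eta$ and $M^{1-\eta}/2\ge p$.

Apply Lemma A.2 with $\theta=1/(4\gamma)$ to the vectors of Lemma A.1. Keep $p$ of the vectors indexed by $X$, and pad them with zeros to dimension $d$. For $s\le c_1\Sigma/8$, we obtain $s\mu_+\le c_1\le\theta$ and $\nu_2(s)\le\theta$. This is (4) with $a=b=1/4$. The last assertion follows from Theorem 3.1. $\blacksquare$

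### A.3 Proof of Theorem 4.1

Both converses start by examining the first layer which can be active.

**Lemma A.3.** *Let $(W,D)$ be $s$-selective, and let $\tau=1/(\gamma-1)$.*

*(i) Any $s$ or fewer entries in a row of $P$ have a sum at most $\tau$. Let $P'$ retain the entries of $P$ larger than $\tau/s$. Then $P'$ has row sums at most $\tau$, and the entries of $P-P'$ are at most $\tau/s$.*

*(ii) If $(W,D)$ is $(s,r,K)$-convergent, then every $\alpha\ge0$ whose support $S$ has size $1\le|S|\le s$ satisfies*

$$\|\alpha\|_r\le K|S|^{1/r}\max_{m\in S}(G\alpha)_m. \tag{9}$$

*Proof.* Take such an $\alpha$ as the code, and let $\Lambda=\max_{1\le m\le p}(G\alpha)_m$. For any $\lambda>0$ with $\lambda\ge\Lambda$, choose $n$ so large that $\lambda_{\max}=\gamma^n\lambda$ is admissible. Then $\lambda_n=\lambda$, and

$$\alpha_0=\dots=\alpha_n=0,\qquad\alpha_{n+1}=\rho(G\alpha-\lambda/\gamma).$$

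If $\Lambda>0$, selectivity with $\lambda=\Lambda$ gives

$$(G\alpha)_m\le\Lambda/\gamma\qquad\text{for }m\notin S. \tag{10}$$

Let $\tau_0$ be the largest sum of at most $s$ entries in a row of $P$. If $\tau_0>0$, it is reached by a row $m$ and a set $S$ on which $P_{mi}>0$. Then $m\notin S$ and $(G1_S)_m=\tau_0$. All coordinates of $G1_S$ are at most $1+\tau_0$. Thus (10) gives $\gamma\tau_0\le1+\tau_0$, which is $\tau_0\le\tau$. A row of $P'$ then has fewer than $s$ non-zero entries, and (i) follows.

For (ii), the error bound at layer $n$ gives $\|\alpha\|_r\le K|S|^{1/r}\lambda$. This excludes $\Lambda\le0$, since $\lambda$ could then be arbitrarily small. We can thus take $\lambda=\Lambda$. By (10), the maximum $\Lambda$ is reached in $S$. $\blacksquare$

**Proof of the theorem.** Let $u=1-1/r\in[1/2,1]$ and $A=4K(1+\tau)$. All constants below depend only on $\gamma$ and $K$. We first prove that, for suitable constants $s_0$ and $C_0$,

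$$\frac pd\le C_0\Big(\log s+\frac p{s^{1+u}}\Big)\qquad\text{if }s\ge s_0\text{ and }s^{1+u}\le p. \tag{11}$$

**Step 1: $N$ has few large entries.** Fix $1\le j\le s-1$. Call a pair $(m,i)$ *exceptional* if $P_{im}>1/(4Kj^{1/r})$. For large $s$ this level exceeds $\tau/s$, because $j^{1/r}\le\sqrt s$. By Lemma A.3(i), there are at most $4K\tau jp$ exceptional pairs.

Fix $m$, and let $T$ be a set of $j$ indices $i$ such that $N_{mi}>0$ and $(m,i)$ is not exceptional. Put $z=\sum_{i\in T}N_{mi}$ and $\alpha=1_T+z1_{\{m\}}$. Then $(G\alpha)_m=0$, and

$$(G\alpha)_i\le1+\tau+\frac z{4Kj^{1/r}}\qquad(i\in T).$$

Inequality (9) gives $z\le2K(1+\tau)j^{1/r}+z/2$, so $z\le Aj^{1/r}$. Each row of $N$ thus has fewer than $j$ non-exceptional entries above $Aj^{-u}$. Adding the exceptional pairs, we get

$$\#\{(m,i):N_{mi}>Aj^{-u}\}\le Ajp\qquad(1\le j\le s-1). \tag{12}$$

**Step 2: half of the rows have small truncated sums.** Define

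$$\overline N_{mi}=\min(N_{mi},s^{-u}),\qquad L=(1+\tau)A^2,\qquad Y=\Big\{m:\sum_i\overline N_{mi}>(8L+3)\frac ps\Big\}.$$

We claim that $|Y|\le p/2$. Suppose otherwise, and let $h=\lfloor s/A^2\rfloor$. For large $s$, we have $s/(2A^2)\le h\le s/16$.

Let $H$ consist of the $h$ indices of $Y$ with the smallest column sums in $P'$. The sum of all entries of $P'$ is at most $\tau p$, so $\|P'1_H\|_1\le2\tau h$. The set

$$Z=H\cup\{m:(P'1_H)_m>\tau h/s\}$$

therefore has at most $3s$ elements. For $m\notin Z$, we have $(P1_H)_m\le2\tau h/s$. Since $s^{2-u}\le s^{1+u}\le p$, every $m\in H$ satisfies

$$\sum_{i\notin Z}\overline N_{mi}\ge(8L+3)\frac ps-3s^{1-u}\ge\frac{8Lp}s.$$

Form a set $T$ by selecting each index outside $Z$ independently with probability $s/(4p)$. By Markov's inequality, $|T|\le s/2$ with probability at least $1/2$. For $m\in H$, the variable $(\overline N1_T)_m$ has mean at least $2L$ and independent terms in $[0,s^{-1/2}]$. By the multiplicative Chernoff bound, it is below $L$ with probability at most $e^{-L\sqrt s/4}$. For large $s$, a union bound over $H$ gives a set $T$, disjoint from $Z$, such that

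$$|T|\le s/2\qquad\text{and}\qquad(N1_T)_m\ge L\quad(m\in H).$$

Let $\alpha=1_T+A^21_H$, which has at most $s$ non-zero coefficients. We have

$$(G\alpha)_m\le(1+\tau)A^2+\tau-L=\tau\quad(m\in H),\qquad(G\alpha)_m\le1+\tau+2\tau A^2h/s\quad(m\in T).$$

Both bounds are at most $1+3\tau$. Since $r\ge2$, inequality (9) yields

$$A/\sqrt2\le A^2(h/s)^{1/2}\le A^2(h/s)^{1/r}\le K\max_{m\in T\cup H}(G\alpha)_m.$$

More precisely, write $x=\sqrt{h/s}\le1/A$. The bounds above give

$$A^2x\le K(1+\tau)+2K\tau A^2x^2\le A/4+A^2x/2.$$

Hence $A^2x\le A/2$, which contradicts $A^2x\ge A/\sqrt2$. This proves the claim.

**Step 3: the rank bound.** On the complement of $Y$, join $m$ and $i$ if $N_{mi}>A$ or $N_{im}>A$. By (12) with $j=1$, this graph has at most $Ap$ edges. Its average degree is thus at most $4A$. Turán's theorem gives an independent set $X$ with $|X|\ge p/(8A+2)$.

We now bound $\|G_{XX}\|_F^2$. The diagonal contributes at most $p$. By Lemma A.3(i), the entries of $P$ contribute at most $\tau^2p+\tau^2p^2/s^2$.

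All entries of $N_{XX}$ are at most $A$. Let $J$ be the largest power of two with $J\le s-1$, so that $J\ge s/2$. For $j=1,2,4,\dots,J/2$, inequality (12) shows that the entries in $(A(2j)^{-u},Aj^{-u}]$ contribute at most

$$2Ajp\cdot A^2j^{-2u}\le2A^3p.$$

The remaining entries are at most $2As^{-u}$, so they satisfy $N_{mi}^2\le4A^2s^{-u}\,\overline N_{mi}$. Since $X$ is disjoint from $Y$, they contribute $O(p^2/s^{1+u})$. Altogether,

$$\|G_{XX}\|_F^2=O\big(p\log s+p^2/s^{1+u}\big).$$

The matrix $G_{XX}$ has trace $|X|$ and rank at most $d$, so (3) proves (11).

Finally, let $C_2=\max(2C_0,s_0^2)$ and $s'=\lceil(C_2d)^{1/(1+u)}\rceil$. If $C$ is large enough, then $s'\ge s_0$ and $(s')^{1+u}\le4C_2d\le p$. If $s\ge s'$, the pair is also $(s',r,K)$-convergent, and (11) gives $p/d\le2C_0\log s'$. This contradicts $p\ge Cd\log d$ for large $C$. Hence $s<s'$, so $s\le C_2\,d^{1/(1+u)}$. $\blacksquare$

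### A.4 Proof of Theorem 4.2

Here $G=D^tD$ is positive semidefinite. Its eigenvalues $g_1\ge\dots\ge g_p\ge0$ sum to $p$, and $g_i=0$ for $i>d$. Let

$$t=\tau/s,\qquad b=1+\tau,\qquad R=b+tp,$$

and let $\mathbf J$ be the matrix of ones. The matrix $P'$ of Lemma A.3 is symmetric with row sums at most $\tau$, so $\|P'\|\le\tau$.

**First bound.** The symmetric matrix $E=I+P'+t\mathbf J-G$ has nonnegative entries. In the positive semidefinite order,

$$E\preceq bI+t\mathbf J-G. \tag{13}$$

Let $e_1\le\dots\le e_p$ be its eigenvalues. By (13), $e_p\le R$. Since $\mathbf J$ has rank one, interlacing also gives $e_i\le b-g_{i+1}$ for $i<p$. The Perron–Frobenius theorem gives $\|E\|=e_p\le R$, so (13) implies $g_1\le2R$.

The entries of $E$ are nonnegative, so $\operatorname{tr}E^3\ge0$. It follows that

$$\sum_{i=2}^d\rho(g_i-b)^3\le R^3+pb^3.$$

Hölder's inequality then gives

$$p-2R-bd\le\sum_{i=2}^d\rho(g_i-b)\le d^{2/3}\big(R+bp^{1/3}\big).$$

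Substituting the value of $R$, we get

$$p\le3d^{2/3}tp+4bd+bd^{2/3}p^{1/3}.$$

If $p\ge Cd$ with $C$ large, the last two terms sum to at most $p/2$. Hence $t\ge1/(6d^{2/3})$, which is the first bound.

**Second bound.** If $t^2>1/(2d)$, then $s<\tau\sqrt{2d}$. Otherwise let $v=1/(td)$. Then $v\ge2t$, and the first bound gives $v\le6$. Consider

$$f(x)=(x-t)(x+v)^2=x^3+(2v-t)x^2+v(v-2t)x-tv^2.$$

For each integer $j\ge1$, we have $\sum_{m,i}G_{mi}^j=\|\sum_mD_m^{\otimes j}\|^2\ge0$. By (3), $\sum_{m,i}G_{mi}^2\ge p^2/d$. Therefore

$$\sum_{m,i}f(G_{mi})\ge p^2\Big(\frac{2v-t}d-tv^2\Big)=p^2\,\frac{1-t^2d}{td^2}\ge\frac{p^2}{2td^2}.$$

On the other hand, $f(x)\le0$ for $x\le t$, and $f(x)\le49x$ for $t<x\le1$. The entries of $G$ above $t$ belong to the diagonal or to $P'$, so their sum is at most $bp$. Thus $p^2/(2td^2)\le49bp$, which is $s\le98\,\tau(1+\tau)\,d^2/p$. $\blacksquare$

### A.5 Proof of Corollary 4.1

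The upper bounds are given by Theorem 4.1 with $r=K=2$, and by Theorem 4.2. Theorem 3.2 gives the lower bound in part 1. It also gives the lower bounds in part 2 for $\omega<3/2$, since its parameter $\varepsilon$ can be arbitrarily small.

For $\omega\ge3/2$, choose the entries of $D$ independently and uniformly in $\{\pm d^{-1/2}\}$. Hoeffding's inequality and a union bound show that $\widetilde\mu\le\sqrt{5\log p/d}$ with positive probability. Theorem 3.1 with $r=\infty$ and $a=b=\gamma s\widetilde\mu$ then applies up to a sparsity of order $\sqrt{d/\log p}=d^{1/2-o(1)}$. It gives $(s,\infty,2)$-convergence, and hence $(s,2,2)$-convergence. $\blacksquare$
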